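\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ih}{I_{\mathrm{hom}}}
\newcommand{\vn}{v_{\mathrm n}}
\newcommand{\vs}{v_{\mathrm s}}
\newcommand{\Jn}{J_{\mathrm n}}
\newcommand{\Js}{J_{\mathrm s}}
\newcommand{\EK}{E_{\mathrm K}}
\newcommand{\ENa}{E_{\mathrm{Na}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal L}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\begin{document}

\title{A second mode in the interspike intervals of homoclinic neurons\\ with a high-threshold potassium gate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\textbf{Abstract:} Neurons whose spiking limit cycle is created in a saddle-homoclinic orbit (HOM) bifurcation can be switched by noise between rest and firing. An approximate interspike interval (ISI) density for this regime is unimodal, and unimodality has been proposed as a way to tell HOM neurons from subcritical Hopf neurons. This article examines how far the property extends to the exact ISI distribution. It treats planar conductance-based models with white current noise, a stable node as resting state, and a potassium gate that does not activate below the spike threshold. Let $\lambda$ be the unstable eigenvalue of the saddle and $\mu$ the deactivation rate of the gate at rest. Under explicit conditions on the deterministic dynamics, close to spike onset and for all sufficiently weak noise, the tail of the ISI histogram is proved to fall monotonically if $\lambda<2\mu$ and to contain a second mode if $\lambda>2\mu$. Both cases are realised by explicit neurons with identical limit cycles. For a fixed neuron the second mode is shallow. If the gating time constant below the saddle is tuned to the noise level, the ISI distribution splits into two equal peaks, and its distance from the unimodal distributions approaches the largest possible value. A multimodal histogram therefore does not rule out HOM bistability, even without subthreshold oscillations.
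\end{abstract}

\maketitle

\section{Introduction}

Many nerve cells alternate between runs of spikes and silent pauses while their mean input is held constant. Spike times are much easier to record than the dynamics that produce them, so the shape of the interspike interval (ISI) histogram is often read as evidence about the mechanism. One candidate mechanism is the coexistence of a resting state with a spiking limit cycle. It arises near a subcritical Hopf bifurcation, and also beyond a \emph{saddle-homoclinic orbit} (HOM) bifurcation \cite{izh,hesse}.

In the Hopf case, trajectories rotate around the resting state, and simulated ISI histograms have several peaks \cite{rowat}. Related oscillations have been derived for resonate-and-fire models \cite{vere}, for escape from a focus \cite{daoduc} and for passage through an unstable cycle \cite{bg}. At the other extreme, first-passage times of one-dimensional diffusions are unimodal \cite{roesler}. Schleimer, Hesse, Contreras and Schreiber \cite{source} placed HOM neurons on the unimodal side. Working close to the saddle-node loop bifurcation, they approximated the ISI density by a mixture of an inverse Gaussian and its convolution with an exponential. They showed that this mixture has one mode when the mean escape time $\tau_{\mathrm e}$ from rest is long, and proposed the number of modes as a test between the two kinds of bistability. Does the conclusion carry over from the mixture to the neuron itself?

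This article answers the question for the tail of the histogram, in a class of planar models whose potassium gate does not activate below threshold (assumptions (A1)--(A4) below). Near spike onset and at weak noise, the answer is set by the unstable eigenvalue $\lambda$ of the saddle and the deactivation rate $\mu$ of the gate at rest. The tail falls monotonically if $\lambda<2\mu$. If $\lambda>2\mu$, it has a trough near $t=\ln\tau_{\mathrm e}/(\lambda-\mu)$ and a second mode near $t=\ln\tau_{\mathrm e}/\mu$. An explicit neuron realises both cases. A noise-dependent version of it is asymptotically as far from unimodal as a distribution can be. No earlier proof of multimodality for a HOM neuron resting at a node appears to be available.

Two of the ingredients are familiar. Noisy passage near a saddle produces an exponential tail with rate $\lambda$ and a Gaussian choice of exit side \cite{kifer,stone,bakhtin}. A decaying potassium conductance produces relative refractoriness \cite{gerstner}. What is new is the outcome of their competition with escape from rest. The proofs use weighted energy estimates in the manner of Agmon \cite{agmon} and the harmonic approximation \cite{simon}.

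Sec.~\ref{sec:model} defines the models. Sec.~\ref{sec:isi} states and derives the threshold, and Sec.~\ref{sec:dip} constructs the fully separated modes. The explicit neuron and the technical estimates are given in the Appendix.

\section{Conductance-based neuron model with a high-threshold potassium gate}
\label{sec:model}

The model is the planar sodium-potassium neuron with unit capacitance,
\begin{equation}
\dot v=f(v)-G(v)\,n+\sqrt{2\eps}\,\xi(t),\qquad
\dot n=k(v)\,[n_\infty(v)-n].
\label{eq:model}
\end{equation}
Here $\xi$ is standard white noise, $k=1/\tau_n>0$ is the gating rate, and
\[
f(v)=I+g_{\mathrm L}(E_{\mathrm L}-v)+g_{\mathrm{Na}}m_\infty(v)(\ENa-v),\qquad G(v)=g_{\mathrm K}(v-\EK).
\]
All functions are smooth, and $n$, $n_\infty$, $m_\infty$ take values in $[0,1]$. To keep the state space compact, $v$ is reflected at $\EK$ and $\ENa$, where the flow is assumed to point strictly inwards. Spikes are detected with two levels $\theta'<\theta$. A spike is registered when $v$ reaches $\theta$, and the next one can be registered only after $v$ has returned to $\theta'$.

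The following is assumed of the deterministic dynamics at the onset current $I=\Ih$.
\begin{enumerate}
\item[(A1)] On $J=[\EK,\theta]$ one has $n_\infty=0$, and $f$ has exactly two zeros $\vn<\vs<\theta'$, with $f'(\vn)=-\alpha<0$ and $f'(\vs)=\lambda>0$.
\item[(A2)] The saddle $(\vs,0)$ satisfies $k(\vs)>\lambda$ and has a homoclinic orbit, from which a stable limit cycle emerges for $I>\Ih$. The orbit crosses $\theta$, returns transversally to $\theta'$ with gate value $n_*>0$, and then stays below $\theta'$.
\item[(A3)] There is exactly one further fixpoint, a repeller whose eigenvalues have real parts above $3\lambda$. Every other orbit accumulates at $(\vn,0)$ or at the saddle.
\item[(A4)] $\alpha>\lambda/2$, and $G\,(f/G)'+k>\lambda/2$ on $[\vs,\theta]$.
\end{enumerate}
The resting state $(\vn,0)$ is a node with eigenvalues $-\alpha$ and $-\mu$, where
\[
\mu=k(\vn)=1/\tau_n(\vn).
\]
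The first inequality in (A4) holds near a saddle-node bifurcation, where $\alpha/\lambda$ is close to one. The second holds, for instance, when $\theta$ is close to $\vs$.

Write $f=-U'$ and set, at $I=\Ih$,
\[
L=[U(\vs)-U(\vn)]/\eps,\qquad r=e^{-L}.
\]
To exponential accuracy, $r$ is the escape rate $1/\tau_{\mathrm e}$.

\section{Interspike interval}
\label{sec:isi}

Let $T$ be either the ISI of a stationary spike train or the first ISI of a neuron started at rest. For a bin width $b>0$, the drop of the histogram from one bin to the next is
\[
D(t)=\PP(t<T\le t+b)-\PP(t+b<T\le t+2b).
\]
If $T$ has a unimodal distribution, $D$ cannot be positive at one time and negative at a later time.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4) and fix $b,\delta>0$. The following holds whenever $|I-\Ih|$ and $\eps$ are sufficiently small.
\begin{enumerate}
\item[(i)] If $\lambda<2\mu$, then $D(t)>0$ for all $t\ge\delta L$.
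\item[(ii)] If $\lambda>2\mu$, put $x_1=1/(\lambda-\mu)$ and $x_2=1/\mu$, so that $x_1<x_2$. Then $D(t)>0$ for $t/L\in[\delta,x_1-\delta]\cup[x_2+\delta,\infty)$, and $D(t)<0$ for $t/L\in[x_1+\delta,x_2-\delta]$. Uniformly on the latter range,
\begin{equation}
D(t)=-\exp[-L-\mu t+o(L)]\qquad\text{as }(I,\eps)\to(\Ih,0).
\label{eq:size}
\end{equation}
In particular, the ISI distribution is not unimodal.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:example}
There are models of the form \eqref{eq:model}, with nondecreasing activation curves and arbitrarily small $\lambda$, that satisfy (A1)--(A4). In each of them, $\mu$ can be given any positive value by changing $\tau_n$ only at voltages below the saddle. This leaves the homoclinic orbit and the emerging limit cycle unchanged.
\end{theorem}

Theorem~\ref{thm:example} is proved in Appendix~\ref{app:model}. Together, the theorems give a fixed neuron and an interval of currents in its bistable range for which unimodality fails at every sufficiently small noise level.

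The remainder of this section proves Theorem~\ref{thm:main}. Up to subexponential factors in each term, the picture to be established is
\[
D(t)\sim e^{-\lambda t}-r\,e^{-\mu t}+r^2 .
\]
The first term comes from trajectories that linger at the saddle, and the last from the slow emptying of the resting state. The middle term reflects the recovery of the escape rate as the last potassium channels close. The geometric mean of the outer terms is $re^{-\lambda t/2}$, which explains the factor two.

\subsection{Reduction to a one-dimensional diffusion}

Fix a small $\eta>0$. The relation $X\lesssim Y$, also written $X=\tilde O(Y)$, means that
\[
|X|\le e^{C\eta(L+t)}\,Y
\]
for $(I,\eps)$ close enough to $(\Ih,0)$. Here $t\ge0$ is the largest time involved, and $C$ is independent of $\eta$, of time and of the initial gate value. Powers of $\eps$ and $t$ are absorbed by this convention, as are constants that depend on $\eta$. For positive quantities, $X\approx Y$ means $X\lesssim Y\lesssim X$. The letter $\gamma$ denotes small positive constants independent of $\eta$, with $\gamma\le\lambda/5$.

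Let $k_0=\min k$ and $\nu_0=\min(\alpha,\lambda)$. By (A4) there is $\vartheta\in(0,1/3]$ with $(1-\vartheta)\nu_0>\lambda/2$. Set
\[
\nu=\min\{\mu,(1-\vartheta)\nu_0\}.
\]
Thus $\nu>\lambda/2$ in case (i), and $\nu=\mu<\nu_0$ in case (ii).

Split $T=S+H$, where $S$ is the time from the spike until $v=\theta'$, and $H$ is the subsequent time to reach $\theta$. Let $N$ be the gate value at time $S$, and let $\chi_t=1_{(t,t+b]}-1_{(t+b,t+2b]}$. The strong Markov property gives
\begin{equation}
D(t)=\EE\,D_N(t-S),\qquad D_N(t)=\EE_{(\theta',N)}\,\chi_t(H).
\label{eq:split}
\end{equation}
Appendix~\ref{app:spike} shows that, for every neighbourhood $\mathcal N$ of $n_*$,
\begin{equation}
\EE\,e^{6\lambda S/5}\le C/\eps,\qquad \liminf\PP(S\le C,\ N\in\mathcal N)>0.
\label{eq:spike}
\end{equation}

During $H$ the gate only closes, so that $n(s)\le e^{-k_0s}$. The voltage is therefore compared with the \emph{reduced neuron} $n\equiv0$, whose expectations are written $\EE^0$. Its generator is $\LL=\eps\partial_v^2+f\partial_v$ on $J$, with reflection at $\EK$ and absorption at $\theta$. Norms and inner products are those of $L^2(J)$.

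Let $\Jn$ and $\Js$ be the $\eta$-neighbourhoods of $\vn$ and $\vs$. Two weights of the form
\begin{equation}
w(v)=\exp\Big(-\frac1\eps\int_{\vs}^v\kappa f\Big)
\label{eq:weight}
\end{equation}
are used. For the weight $w_0$, take $\kappa=1/2$ on $\Jn\cup\Js$ and $\kappa=\eta$ elsewhere. The weight $h$ is defined in the same way, except that $\kappa=1-\eta$ between $\Jn$ and $\Js$. Then $w_0\approx1$ and $r\lesssim h\lesssim1$ everywhere. Moreover, $h\approx r$ on $[\EK,\vn+2\eta]$ and $h\approx1$ on $[\vs-\eta,\theta]$.

Choose a smooth $V$ with $0\le V\le2\lambda$ that equals $2\lambda$ on $\Jn$ and vanishes for $|v-\vn|\ge2\eta$. Killing at rate $V$ isolates the trajectories that linger at the saddle. Three killing rates $W$ occur:
\[
\begin{array}{l|ccc}
W&\text{location }J_W&\text{leading rate}&\text{next rate }\bar e_W\\ \hline
0&\Jn&0&\nu_0\\
V&\Js&\lambda&2\lambda\\
k\ \ \text{(case (ii) only)}&\Jn&\mu&\nu_0
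\end{array}
\]
Let $P^W_t=e^{t(\LL-W)}$, and let $-e_W$ be the principal eigenvalue of $\LL-W$. Its positive right and left eigenfunctions $\phi_W$ and $\pi_W$ are normalised by $\int\pi_W=\langle\pi_W,\phi_W\rangle=1$. The Arrhenius law for one-dimensional diffusions states that $e_0\approx r$ \cite{fw}. The next lemma is proved in Appendix~\ref{app:spec}.

\begin{lemma}\label{lem:spec}
The eigenvalue $e_W$ equals the leading rate up to $O(\eta)$, and $\phi_W\approx\pi_W\approx1$ on $J_W$. Let $w\in\{1,h\}$, let $w_W$ be its value at the centre of $J_W$, and let $i\in\{0,1\}$. Then $\|w\pi_W\|\lesssim w_W$, $\|w^{-1}\partial_v^i\phi_W\|\lesssim1/w_W$, and
\[
\big\|w^{-1}\partial_v^i\big[P^W_tg-e^{-e_Wt}\langle\pi_W,g\rangle\phi_W\big]\big\|
\lesssim(1+t^{-i/2})\,e^{-\bar e_Wt}\,\|g/w\|.
\]
\end{lemma}

A form of Harnack's inequality is used repeatedly. A positive solution of $\eps g''+O(1)g'+O(1)g=0$ satisfies $|g'/g|\le C/\eps$ away from the ends of its interval, as rescaling $v$ by $\eps$ shows. Hence its values on an interior interval of length $O(\eta)$ agree in the sense of $\approx$.

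\subsection{Interval statistics of the reduced neuron}

For $W\in\{0,V\}$ put $d^W(t,v)=\EE^0_v[\chi_t(H)\exp(-\int_0^HW)]$, and write $d=d^0$. This function solves $\partial_td^W=(\LL-W)d^W$ and vanishes for $t<-2b$. Its boundary value at $\theta$ is $\chi_t(0)$, which is zero for $t\ge0$. Let $\varsigma(t)=1+\sum_{j=0}^2|t+jb|^{-1/2}$.

\begin{lemma}\label{lem:red}
There are positive numbers $c_V\approx1$ and $c_0\approx r^2$ such that, for $t\ge0$,
\begin{equation}
\|d(t)-c_Ve^{-e_Vt}\phi_V-c_0e^{-e_0t}\phi_0\|\lesssim e^{-2\lambda t}+re^{-\nu_0t}.
\label{eq:d}
\end{equation}
For $t\ge-2b$ and any $\rho\in L^2(J)$,
\begin{equation}
\langle\rho,G\,\partial_vd(t)\rangle\lesssim\|h\rho\|\,\varsigma(t)\,e^{-\lambda t}+\|\rho\|\,(r^2+re^{-\nu_0t}).
\label{eq:dv}
\end{equation}
\end{lemma}

\begin{proof}
Take a smooth $\omega$ supported in $(\vs,\theta]$ with $\omega(\theta)=1$. The solution with initial value zero and boundary value one is
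\[
u(t)=\omega-P_t^W\omega+\int_0^tP^W_s(\eps\omega''+f\omega')\,ds .
\]
With $u=0$ at negative times, $d^W(t)=2u(t+b)-u(t)-u(t+2b)$. Since $h\approx1$ on the support of $\omega$, Lemma~\ref{lem:spec} gives $\|h^{-1}\partial_v^id^W(t)\|\lesssim\varsigma(t)^i$ for $t\le0$. For $t\ge0$ one has $d^W(t)=P_t^Wd^W(0)$.

Set $c_W=\langle\pi_W,d^W(0)\rangle$. Started from $\pi_W$, the killed process arrives at $\theta$ with density $p_We_We^{-e_Wt}$, where $p_W$ is the probability of arriving at all. Hence $c_W=p_W(1-e^{-e_Wb})^2$. Here $p_0=1$. Also $p_V\approx1$, because $\pi_V\approx1$ on $[\vs+\eta/2,\vs+\eta]$, from where the drift leads to $\theta$. Lemma~\ref{lem:spec} now yields
\begin{equation}
d(t)=c_0e^{-e_0t}\phi_0+d^\perp(t),\qquad\|h^{-1}\partial_v^id^\perp(t)\|\lesssim\varsigma(t)^ie^{-\nu_0t},
\label{eq:dperp}
\end{equation}
as well as $\|h^{-1}\partial_vd^V(t)\|\lesssim\varsigma(t)e^{-\lambda t}$ and $\|d^V(t)-c_Ve^{-e_Vt}\phi_V\|\lesssim e^{-2\lambda t}$.

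Duhamel's formula gives $d(t)-d^V(t)=\int_{-2b}^tP^V_{t-s}\,Vd(s)\,ds$. Insert Eq.~\eqref{eq:dperp}. Its first term integrates exactly to
\[
c_0e^{-e_0t}\phi_0-c_0e^{2be_0}P^V_{t+2b}\phi_0 .
\]
Its second term obeys $\|Vd^\perp(s)\|\lesssim re^{-\nu_0s}$, since $h\approx r$ on the support of $V$. The semigroup $P^V$ decays at rate $\lambda\ge\nu_0$, so
\[
\|\partial_v^i[d(t)-d^V(t)-c_0e^{-e_0t}\phi_0]\|\lesssim re^{-\nu_0t},\qquad i=0,1.
\]
Both claims follow.
\end{proof}

\subsection{Residual potassium conductance}

For the full neuron started at $(\theta',N)$, define densities $\rho_0,\rho_1,\rho_2$ by
\[
\langle\rho_j(s),g\rangle=\EE[n(s)^jg(v(s));\,s<H].
\]
The drift is bounded, so $\rho_0(s)\le C/\eps$ for $s\ge\eps$. Also $0\le\rho_{j+1}(s)\le e^{-k_0s}\rho_j(s)$. Apply It\^o's formula to the hitting-time distribution function of the reduced neuron along the path of the full neuron, and take second differences in $t$. For $0<t_0\le t$ this gives the exact identity
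\begin{equation}
D_N(t)=\langle\rho_0(t_0),d(t-t_0)\rangle-\int_{t_0}^{t+2b}\langle\rho_1(s),G\,\partial_vd(t-s)\rangle\,ds .
\label{eq:master}
\end{equation}
The following upper bounds are proved in Appendix~\ref{app:rho}.

\begin{lemma}\label{lem:rho}
For $s\ge\eta L$,
\[
\|\rho_1(s)\|\lesssim e^{-\nu s},\qquad\|h\rho_1(s)\|\lesssim e^{-(\lambda+k_0)s}+re^{-\nu s}.
\]
In case (ii), $\rho_1(s)=B_Ne^{-e_ks}\pi_k+\rho^\perp(s)$, where $0\le B_N\lesssim1$ and
\[
\|\rho^\perp(s)\|\lesssim e^{-(\mu+\gamma)s},\qquad\|h\rho^\perp(s)\|\lesssim e^{-\lambda s}+re^{-(\mu+\gamma)s}.
\]
\end{lemma}

The homoclinic orbit supplies the matching lower bounds.

\begin{lemma}\label{lem:low}
There is a neighbourhood $\mathcal N$ of $n_*$, depending on $\eta$, such that for $N\in\mathcal N$ and $s\ge\eta L$,
\[
\langle\rho_0(s),\phi_0\rangle\gtrsim1,\qquad\langle\rho_0(s),\phi_V\rangle\gtrsim e^{-\lambda s}.
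\]
In case (ii), also $B_N\gtrsim1$.
\end{lemma}

\begin{proof}
First, $\phi_W\gtrsim1$ on $\Js$ for each $W$. For $W=V$ this is part of Lemma~\ref{lem:spec}. For the other two, the reduced neuron travels from $\vs-\eta$ into $\Jn$ in a fixed time with probability close to one. Thus $\phi_W(\vs-\eta)\gtrsim1$, and Harnack's inequality applies. Also $\max\phi_W\lesssim1$, since $\|\phi_W'\|\lesssim1$.

By (A2) there are $\mathcal N$ and a fixed time at which, with probability at least $1/2$, no spike has occurred, $v\in\Js$ and $c_\eta\le n\le\eta$, with $c_\eta>0$. Restart the clock there. The Girsanov exponent that removes the drift $-Gn$ then has quadratic variation at most $C\eta^2/\eps$. H\"older's inequality with exponents $1+\eta$ and $1+1/\eta$ gives
\[
\EE X\ge e^{-C\eta/\eps}\,(\EE^0X)^{1+\eta}
\]
for every functional $0\le X\le1$ of the voltage path up to $H$. Take
\[
X=1_{s<H}\,e^{-\int_0^sW}\phi_W(v(s))/\max\phi_W,
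\]
for which $\EE^0X\gtrsim e^{-e_Ws}$. The choices $W=0$ and $W=V$ give the first two claims. Because $n$ decays by the factor $e^{-\int k}$, the choice $W=k$ gives $\langle\rho_1(s),\phi_k\rangle\gtrsim e^{-\mu s}$. Comparison with Lemma~\ref{lem:rho} at $s=L$ yields $B_N\gtrsim1$.
\end{proof}

\subsection{Where the histogram falls}

Let $t\ge\eta L/\vartheta$ and put $t_0=\vartheta t$ in Eq.~\eqref{eq:master}. By Eq.~\eqref{eq:d}, the first term equals
\[
M_N(t)=c_Ve^{-e_V(t-t_0)}\langle\rho_0(t_0),\phi_V\rangle+c_0e^{-e_0(t-t_0)}\langle\rho_0(t_0),\phi_0\rangle\ge0,
\]
up to an error $\tilde O(e^{-4\lambda t/3}+re^{-\nu t})$. By Eq.~\eqref{eq:dv} and Lemma~\ref{lem:rho}, the integral is
\[
\tilde O\big(e^{-(\lambda+k_0\vartheta)t}+re^{-\nu t}+r^2e^{-\nu\vartheta t}\big).
\]
Consequently
\[
D_N(t)=M_N(t)+\tilde O(\mathcal E(t)),\qquad\mathcal E(t)=e^{-\gamma t}(e^{-\lambda t}+r^2)+re^{-\nu t}.
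\]
For all real $t<\eta L/\vartheta$ the same holds with $M_N=0$, because $|D_N|\le1\lesssim\mathcal E(t)$. For $N\in\mathcal N$ and $t\ge\eta L/\vartheta$, Lemma~\ref{lem:low} gives $M_N(t)\gtrsim e^{-\lambda t}+r^2$. Now average as in Eq.~\eqref{eq:split}, using Eq.~\eqref{eq:spike} and $\mathcal E(t-S)\le e^{6\lambda S/5}\mathcal E(t)$. For $t\ge\delta L$ and small $\eta$, this yields
\[
D(t)=M(t)+\tilde O(\mathcal E(t)),\qquad M(t)\gtrsim e^{-\lambda t}+r^2 .
\]

It remains to compare $re^{-\nu t}$ with $M(t)$. In case (i),
\[
re^{-\nu t}\le e^{-(\nu-\lambda/2)t}\,(e^{-\lambda t}+r^2).
\]
In case (ii), $re^{-\mu t}$ equals both $e^{(\lambda-\mu)t-L}e^{-\lambda t}$ and $e^{L-\mu t}r^2$. So on each range where Theorem~\ref{thm:main} asserts $D>0$,
\[
\mathcal E(t)\le Ce^{-c(L+t)}(e^{-\lambda t}+r^2),
\]
with $c>0$ depending on $\delta$ but not on $\eta$. Taking $\eta$ small proves $D(t)>0$ there.

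\subsection{Where the histogram rises}

Assume case (ii), and now put $t_0=\eta L$ in Eq.~\eqref{eq:master}. By Lemmas~\ref{lem:red} and \ref{lem:rho}, the first term and the contribution of $\rho^\perp$ are both $\tilde O(\mathcal E_1(t))$, where
\[
\mathcal E_1(t)=e^{-\lambda t}+r^2+re^{-(\mu+\gamma)t}.
\]
What remains is
\[
-B_Ne^{-e_kt}\langle G\pi_k,\Psi_{t-t_0}'\rangle,\qquad\Psi_t=\int_{-2b}^te^{e_ks}d(s)\,ds .
\]
For $t>0$, the function $\Psi_t$ satisfies $\eps\Psi_t''+f\Psi_t'+e_k\Psi_t=e^{e_kt}d(t)$ and
\[
\Psi_t(\theta)=c_k:=(1-e^{-e_kb})^2/e_k>0.
\]
By Eq.~\eqref{eq:dperp}, $\Psi_t-c_0e^{(e_k-e_0)t}\phi_0/(e_k-e_0)$ converges as $t\to\infty$ in the norm $\|g/h\|+\|g'/h\|$, with error $\tilde O(e^{-(\nu_0-\mu)t})$. Write the limit as $c_k\psi$. Then
\begin{equation}
\eps\psi''+f\psi'+e_k\psi=0,\quad\psi'(\EK)=0,\quad\psi(\theta)=1,\quad\|\psi/h\|+\|\psi'/h\|\lesssim1 .
\label{eq:psi}
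\end{equation}
Using $\|h\pi_k\|\lesssim r$ and $c_0\|\pi_k\|\|\phi_0'\|\lesssim r^2$, one obtains
\begin{equation}
D_N(t)=-c_kKB_Ne^{-e_kt}+\tilde O(\mathcal E_1(t)),\qquad K=\langle G\pi_k,\psi'\rangle .
\label{eq:rise}
\end{equation}

The sign of $K$ needs an argument, because $\psi'$ can change sign. Potassium current suppresses escapes from rest, but it also delays spikes that are already under way. These two effects move the histogram in opposite directions.

\begin{lemma}\label{lem:sign}
$K>0$ and $K\approx r$.
\end{lemma}

\begin{proof}
The upper bound is $|K|\le C\|h\pi_k\|\|\psi'/h\|\lesssim r$. Since $\mu<\lambda/2$, (A4) provides $v_1\in(\vn,\vs)$, independent of $\eta$, such that $G(f/G)'+k-e_k\ge\gamma$ on $[v_1,\theta]$. The integral $K$ is split at $v_1$.

\emph{Shape of $\psi$.} By Lemma~\ref{lem:spec}, $e_k$ lies strictly between the first two eigenvalues of $-\LL$. Sturm's oscillation theorem shows that $\psi$ has exactly one zero $v_0$, with $\psi<0$ before it and $\psi>0$ after it. From
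\[
(\eps e^{-U/\eps}\psi')'=-e_ke^{-U/\eps}\psi
\]
it follows that $e^{-U/\eps}\psi'$ increases from zero up to $v_0$ and decreases afterwards. So $\psi$ first rises and then possibly falls. By Eq.~\eqref{eq:psi}, $\psi(v_1)\lesssim h(v_1)$, which is exponentially small when $\eta$ is small. In particular $\psi(v_1)<\psi(\theta)$. Hence $\psi'>0$ on $(\EK,v_1]$, and $\psi\ge\psi(v_1)$ on $[v_1,\theta]$.

\emph{Contribution of $[v_1,\theta]$.} Let $y=G\pi_k$. The equation $\eps\pi_k''-(f\pi_k)'=(k-e_k)\pi_k$ shows that, at any critical point of $y$ in $[v_1,\theta)$,
\[
\eps y''=y\,[G(f/G)'+k-e_k-\eps G(1/G)'']>0 .
\]
So $y$ has no local maximum there. As $y>0=y(\theta)$, it is decreasing, and
\[
\int_{v_1}^\theta y\psi'=\int_{v_1}^\theta(-y')\,[\psi-\psi(v_1)]\ge0 .
\]

\emph{Contribution of $[\EK,v_1]$.} The integrand is nonnegative, so a lower bound on $\Jn$ suffices. The number $e_k=\mu+O(\eta)$ is the principal eigenvalue of $-\LL$ on $[\EK,v_0]$ with absorption at $v_0$. That eigenvalue would tend to zero if $v_0\ge\vn+\eta$, and to infinity if $v_0\le\vn-\eta$. Both facts follow from the Rayleigh quotient \eqref{eq:form} with $\kappa\equiv1/2$. Thus $v_0\in\Jn$. Since $e^{-U/\eps}\psi'$ is largest at $v_0$,
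\[
1=\int_{v_0}^\theta\psi'\le\psi'(v_0)\int_{v_0}^\theta e^{[U-U(v_0)]/\eps}\lesssim\psi'(v_0)/r .
\]
Harnack's inequality applies to $\psi'$, which is positive and solves the differentiated equation. Hence $\psi'\gtrsim r$ on $\Jn$. As $\pi_k\approx1$ there, $K\gtrsim r$.
\end{proof}

Eq.~\eqref{eq:rise} holds trivially for all real $t<\eta L$, so it can be averaged as in Eq.~\eqref{eq:split}. By Eq.~\eqref{eq:spike} and Lemmas~\ref{lem:rho} and \ref{lem:low}, $\EE[B_Ne^{e_kS}]\approx1$. Therefore $D(t)$ is the sum of a negative term of size $\approx re^{-\mu t}$ and an error $\tilde O(\mathcal E_1(t))$. For $t/L\in[x_1+\delta,x_2-\delta]$ one has $\mathcal E_1(t)\le3e^{-cL}re^{-\mu t}$, with $c>0$ independent of $\eta$. Since $\eta$ is arbitrarily small, Eq.~\eqref{eq:size} follows. This completes the proof of Theorem~\ref{thm:main}.

\section{Fully separated modes}
\label{sec:dip}

For a fixed neuron, the rise in Eq.~\eqref{eq:size} becomes shallow as the noise vanishes. Could all weakly noisy HOM neurons at least be close to unimodal, uniformly in the model? A standard measure is the \emph{dip} \cite{hartigan}, the uniform distance of a distribution function from the set of unimodal ones. No dip exceeds $1/4$, as is seen by putting half the mass at a median and spreading the rest thinly on both sides.

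\begin{theorem}\label{thm:dip}
Take the neuron of Appendix~\ref{app:model}, and let $p=k(\vs)/[2(k(\vs)+\lambda)]$. For each small $\eps$, one can change $\tau_n$ below the saddle voltage, in a way that depends on $\eps$ and preserves (A1)--(A4), and choose a current in the bistable range, so that the following holds. For the neuron started at rest, the successive ISIs divided by $(1-p)e^L\ln(1/\eps)$ converge in distribution, as $\eps\to0$, to independent variables equal to $0$ or $1$ with probability $1/2$ each. The dip of each of these ISIs tends to $1/4$.
\end{theorem}

\begin{proof}
The notation of Appendix~\ref{app:model} is used, with $\vs=a$, $\vn=-a$ and $z=g_{\mathrm K}n$. Keep $k$ on $v\ge a-\eps/2$, set $k=e^{-L}$ on $v\le a-\eps$, and interpolate smoothly with $e^{-L}\le k\le C$. For fixed $\eps$, the law of finitely many ISIs is continuous in $I$ by Girsanov's theorem. It therefore suffices to treat $I=\Ih$ and then increase $I$ by a sufficiently small amount.

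Consider an interval that begins with $z=o(\sqrt\eps)$. All estimates below hold in probability.

\emph{Passage of the saddle.} Restart the clock at a fixed time at which the homoclinic orbit lies inside the strip $a<v<\beta/2$. At that time $y=c(v-a)-z$, divided by $\sqrt\eps$, is asymptotically a centred Gaussian. By Eq.~\eqref{eq:y}, until the strip is left,
\[
y(t)=\sqrt\eps\,e^{A(t)}Y(t),\qquad A(t)=\int_0^t(v+a)\,ds\ge\lambda t,\qquad
Y(t)=\frac{y(0)}{\sqrt\eps}+c\sqrt2\int_0^te^{-A}\xi\,ds .
\]
On bounded time intervals $A$ converges to its deterministic counterpart, and $e^{-A}\le e^{-\lambda t}$ controls the remaining part of the integral. So $Y$ converges uniformly to a Gaussian martingale whose limit at infinity is centred and nondegenerate. Each sign of this limit has probability $1/2$.

If the sign is positive, the strip is left through $v=\beta/2$ when $e^{A}$ is of order $\eps^{-1/2}$, and a spike follows. The interval is $O(\ln(1/\eps))$. Since $k\ge2(v+a)$ in the strip, it ends with $z=O(\eps)$.

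If the sign is negative, then eventually $0\le v-a\le z/c$, and $z$ decays exponentially. Hence $A=\lambda t+O(1)$ and $\ln z=-k(a)t+O(1)$. The strip is left through $v=a$ when $z=-y$, that is, with $z$ of order $\eps^p$. Because $p<1/2$, the potassium current now dominates the noise. One time unit later, both $z$ and $a-v>0$ are of order $\eps^p$. From there the reduced neuron, which dominates $v$, reaches $-a$ before $a-\eps$, in a time $O(\ln(1/\eps))$.

\emph{The pause.} Put $\ell=e^L\ln(1/\eps)$, fix a small $\delta>0$, and restart the clock when $v=-a$. While $v<a-\eps$, one has $z(t)=\eps^{p+t/\ell+o(1)}$. Up to $t=(1-p-2\delta)\ell$, the voltage is therefore dominated by the diffusion with drift $f-\eps^{1-\delta}/2$ reflected upwards at $-a$.

For a potential $\tilde U$, the mean passage time from the reflecting to the absorbing end of an interval is
\[
\frac1\eps\iint_{x<x'}e^{[\tilde U(x')-\tilde U(x)]/\eps}\,dx\,dx'.
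\]
For the dominating diffusion and the level $a-\eps$, this is at least $\eps^Ce^L\exp(a\eps^{-\delta})$. The probability of passage by time $t$ is at most $t$ divided by this mean, since the reflecting end is the least favourable starting point. It tends to zero, so the pause lasts at least $(1-p-2\delta)\ell$.

After time $(1-p+\delta)\ell$, on the other hand, $z\le\eps$, because $k\ge e^{-L}$ everywhere. Then $v$ dominates the diffusion with drift $f-2\eps$, whose mean passage time to $\theta$ is $O(e^L)=o(\ell)$ by Laplace's method. Hence $T/\ell\to1-p$, and the interval ends with $z\le\eps^{1-3\delta}$.

\emph{Conclusion.} In both cases the next interval again begins with $z=o(\sqrt\eps)$, and the first one begins with $z=0$. The strong Markov property gives the joint limit. Finally, a unimodal law gives mass $O(\delta)$ to at least one of $[-\delta,\delta]$ and $[1-\delta,1+\delta]$. The rescaled ISI gives mass $1/2-o(1)$ to each. The two distribution functions thus differ by at least $1/4-O(\delta)-o(1)$ at an endpoint.
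\end{proof}

\section{Discussion}

Within the class (A1)--(A4), Theorem~\ref{thm:main} supports the conclusion of Ref.~\cite{source} in the setting of its simulations, where $\tau_n$ is constant. Then (A2) gives $\mu=k(\vs)>\lambda$, and the tail falls. Case (i) also applies when the saddle-node loop is approached with a fixed function $\tau_n$, since then $\lambda\to0$.

The conclusion cannot be extended to HOM neurons in general. It fails once $\lambda\,\tau_n(\vn)>2$, and the constant $2$ is sharp for the tail. The mixture density cannot register this transition. Its parameters are computed from the saddle, the limit cycle and the barrier height, none of which changes when $\mu$ is varied in Theorem~\ref{thm:example}. Nor can a one-dimensional white-noise integrate-and-fire neuron with a fixed reset reproduce the second mode \cite{roesler}.

How visible is the effect? By Eq.~\eqref{eq:size}, the rise of the histogram, measured in units of the escape rate, is $\tau_{\mathrm e}^{-\mu/(\lambda-\mu)+o(1)}$. This vanishes with the noise, but the exponent is close to zero for a slowly closing gate. Theorem~\ref{thm:dip} shows that no nontrivial bound on the dip holds uniformly over the class. Its neurons are extreme, since the gating time at rest is of the order of $\tau_{\mathrm e}$ and changes steeply near the saddle.

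Three points remain open. The borderline $\lambda=2\mu$ is not covered. Case (i) says nothing about times below $\delta L$, where the main peak lies, so it does not prove unimodality of the whole distribution. The proof also uses $n_\infty=0$ below threshold. With appreciable subthreshold activation, the sign of the recovery term may depend on further details of the model.

For the interpretation of recordings, a second mode in the ISI histogram should not by itself be taken as evidence for a Hopf mechanism. The deactivation time of the potassium current at rest has to be considered as well.

\appendix

\section{Model definition}
\label{app:model}

This appendix proves Theorem~\ref{thm:example}. In dimensionless units, take
\[
\EK=E_{\mathrm L}=-1,\quad\ENa=5,\quad g_{\mathrm L}=4,\quad g_{\mathrm{Na}}=20,\quad g_{\mathrm K}=100,\quad\theta=1,\quad\theta'=\tfrac12 .
\]
Let $m_\infty=(v+2)^2/[20(5-v)]$ for $v\le3$, continued as a smooth increasing function bounded by one. Let $n_\infty=e^{-1/(v-1)}$ for $v>1$ and $n_\infty=0$ otherwise. Then $f=I+v^2$ on $[-1,3]$, and $f\le I+24$ on $[3,5]$. With $z=100n$, $z_\infty=100n_\infty$ and $F=f/(v+1)$, the deterministic equations are
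\[
\dot v=(v+1)(F-z),\qquad\dot z=k\,(z_\infty-z).
\]
Choose a small $\beta>0$ and $0<a<\beta/4$. Set $\Ih=-a^2$, and let $k=v/2$ for $v\ge\beta$. Then (A1) holds with $\vn=-a$, $\vs=a$ and $\alpha=\lambda=2a$. For $I\le0$,
\begin{equation}
G(f/G)'=(v+1)F'\ge v\qquad\text{on }[0,3],
\label{eq:dulac}
\end{equation}
which gives (A4).

\emph{The region $v\ge\beta$.} At $I=0$, the logarithmic derivative of $z_\infty/F$ on $(1,2]$ is
\[
(v-1)^{-2}-2/v+1/(v+1)\ge1/3 .
\]
On $[2,5]$ one has $z_\infty\ge100/e>F$. So for small $|I|$ there is exactly one further fixpoint, with $1<v<2$ and positive Jacobian determinant. Its trace is positive by Eq.~\eqref{eq:dulac}. The real parts of its eigenvalues exceed $3\lambda$ when $a$ is small.

No orbit passes from $v=2$ to $v=3$. The passage would take at least $1/9$ time units, after which $z\ge(100/e)(1-e^{-1/9})>9/4\ge F(3)$. A periodic orbit in $v\ge\beta$ would surround the repeller and would thus lie in $v\le3$. There the vector field divided by $v+1$ has positive divergence, by Eq.~\eqref{eq:dulac}. By Dulac's criterion and the Poincar\'e--Bendixson theorem, every orbit except the repeller enters $v<\beta$.

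\emph{The downstroke.} For the moment, take $I=0$ and $k=v/2$ on all of $v\ge0$. The quantity
\[
\tfrac12(F-z)^2+\int_1^v\frac{k\,(z_\infty-F)}{v'+1}\,dv'
\]
has time derivative $[(v+1)F'-k](F-z)^2\ge0$. The orbit through $(v,z)=(1,0)$ therefore returns to $v=1$ with $z\ge1$. On $0\le v\le1$,
\[
\tfrac{d}{dt}(z-v)=v(z-v)+(1-k)z .
\]
So $z-v$ increases strictly, $\dot v\le-z$, and the orbit reaches $v=0$ with $z>0$. By smooth dependence on $I$, the corresponding downstroke at $I=-a^2$ is a graph $z=Z(v)$ over $[0,1]$. It satisfies $Z'>0$ for $v>0$, and $Z\ge z_0>0$ with $z_0$ independent of $a$ and $\beta$.

\emph{Closing the loop.} Put $c=z_0/\beta$. Fix a smooth nonincreasing $\varphi$ that equals $1$ below $1/2$ and $0$ above $1$. On $[0,\beta]$ define
\[
\zeta=\varphi(v/\beta)\,c(v-a)+[1-\varphi(v/\beta)]\,Z,\qquad
k=\zeta'\,\Big[v+1-\frac{v^2-a^2}{\zeta}\Big].
\]
Since $c(v-a)<Z$, one has $\zeta'>0$, and $k>0$ for small $\beta$. This $k$ joins $v/2$ smoothly at $\beta$. On $[0,\beta/2]$ it equals $c(v+1)-(v+a)\ge2(v+a)$, so that $k(a)>\lambda$. For $v<0$, continue $k$ as any smooth positive function. In particular, $\mu=k(-a)$ is arbitrary.

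By construction, $z=\zeta(v)$ is an orbit at $I=\Ih$. The unstable branch of the saddle runs along $z=0$ to $(1,0)$ and returns along $Z$ and $\zeta$, so it is homoclinic. For $I=\Ih+\iota$ and $0\le v\le\beta/2$, the coordinate $y=c(v-a)-z$ obeys
\begin{equation}
\dot y=(v+a)\,y+c\,\iota .
\label{eq:y}
\end{equation}
An orbit through $(1,z_1)$ with $z_1\le\beta^2$ and small $\iota$ comes down to $v=\beta/2$ with
\begin{equation}
|y|\le C(z_1+|\iota|).
\label{eq:lip}
\end{equation}
The constant is independent of $a$ and $\beta$. Indeed, in the layer $[\beta/2,\beta]$ the slope $dz/dv$ has derivatives $O(1/\beta)$ with respect to $z$ and $I$, and outside the layer the flow does not depend on $\beta$.

For $\iota>0$, the unstable branch enters $v\le\beta/2$ with $y\ge-C\iota$. Since $c>C\beta$, Eq.~\eqref{eq:y} makes $y$ positive, so the branch returns inside the loop. For $\iota<0$ it returns outside. The Andronov--Leontovich theorem states that a planar saddle loop with negative sum of eigenvalues produces a unique, stable limit cycle when it splits inwards \cite{kuz}. This gives (A2).

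\emph{No other limit sets.} Let $\iota=0$. An orbit that eventually stays in $v\le1$ has $z\to0$ and accumulates at the node or the saddle. Any other orbit, apart from the repeller, passes infinitely often from $v<\beta$ to $v=1$ and never visits $v\le a$. Its values $z_j$ on arrival at $v=1$ are at most $\beta^2$, because $z\le F$ at an upward crossing of $\beta$.

After the $j$th arrival, the orbit enters $v\le\beta/2$ with $|y|\le Cz_j$ by Eq.~\eqref{eq:lip}, and it leaves with $y\ge z_0/8$. In between, $zy^2$ does not increase, since $k\ge2(v+a)$. Thus $z_{j+1}\le C'z_j^2\le z_j/2$ for small $\beta$, and the orbit accumulates on the homoclinic loop. This proves (A3).

Of the rate $k$, the argument uses only its positivity and its values on a neighbourhood of $[a,5]$. Hence (A1)--(A4) also hold for the modified neurons of Sec.~\ref{sec:dip}.

\section{Spike durations have a light tail}
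\label{app:spike}

This appendix proves Eq.~\eqref{eq:spike}. By (A3), there is a positive definite quadratic form $Q$, centred at the repeller, with $\dot Q\ge6\lambda Q$ along the deterministic flow in a small ellipse. Normalise it by $\partial_v^2Q=2$, so that $(\partial_vQ)^2\le4Q$. Put $R=[Q+5\eps/(3\lambda)]^{-1}$. In the ellipse, the generator $\mathcal A$ of Eq.~\eqref{eq:model} satisfies
\[
\mathcal AR\le-\big[(6\lambda-\tfrac{24}5\lambda)\,Q+2\eps\big]R^2=-\tfrac65\lambda R .
\]
The exit time from the ellipse therefore has an exponential moment of order $6\lambda/5$ bounded by $C/\eps$.

From outside the ellipse, every deterministic orbit enters $v<\theta'$ within a fixed time, by (A3) and compactness. The noisy path fails to do so with probability at most $e^{-c/\eps}$. Alternating these two stages gives a geometric series with ratio at most $C\eps^{-1}e^{-c/\eps}$. This proves the first bound.

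Let $n_0$ be the gate value at the spike that opens the interval. By (A2), the second bound follows once $\liminf\PP(n_0\le\eta)>0$ is known for every $\eta>0$. For a neuron started at rest, $n_0=0$. In general, the gate values at successive spikes form a Feller chain on $[0,1]$, so a stationary law exists. By (A3) and compactness, a path started at any spike enters $\{v<\theta',\,n<\eta\}$ within a fixed time and a fixed number $M$ of spikes, with probability at least $1/2$. The next spike then has $n<\eta$. Stationarity gives $\PP(n_0\le\eta)\ge1/[2(M+1)]$.

\section{The spectral gap persists in weighted norms}
\label{app:spec}

This appendix proves Lemma~\ref{lem:spec}. Since $w_0\approx1$, it suffices to treat $w\in\{w_0,h\}$. If $\partial_tg=(\LL-W)g$, integration by parts shows that $u=g/w$ satisfies $\frac12\frac d{dt}\|u\|^2=-\mathfrak q_W(u)$, where
\begin{equation}
\mathfrak q_W(u)=\int_J\Big(\eps u'^2+\Big[\frac{\kappa(1-\kappa)f^2}{\eps}+\frac{f'}2+W\Big]u^2\Big)+\tfrac12f(\EK)\,u(\EK)^2 .
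\label{eq:form}
\end{equation}
The same identity holds for $u=w\rho$ when $\rho$ solves the adjoint equation.

\emph{Bounds on the form.} Take a smooth partition $\omega_{\mathrm n}^2+\omega_{\mathrm s}^2+\omega_{\mathrm o}^2=1$, with $\omega_{\mathrm n}$ and $\omega_{\mathrm s}$ supported in $\Jn$ and $\Js$ and equal to one near the centres. Splitting $u$ accordingly changes $\mathfrak q_W(u)$ by at most $C_\eta\eps\|u\|^2$. On the support of $\omega_{\mathrm o}$, the square bracket tends to infinity. For functions supported in $\Jn$ and in $\Js$, respectively,
\[
\mathfrak q_0(u)=\eps\int\Big(u'-\frac{fu}{2\eps}\Big)^2,\qquad
\mathfrak q_0(u)=\eps\int\Big(u'+\frac{fu}{2\eps}\Big)^2+\int f'u^2 .
\]
Hence, for every $W\ge0$,
\begin{equation}
\mathfrak q_W(u)\ge\int(\lambda\omega_{\mathrm s}^2+2\lambda\omega_{\mathrm o}^2+W-C\eta)\,u^2 .
\label{eq:ims}
\end{equation}
A density $e^{-\Phi}$ on an interval with $\Phi''\ge m$ satisfies the Poincar\'e inequality with constant $1/m$ \cite{bl}. Apply this to $e^{-U/\eps}$ on $\Jn$, or to $e^{U/\eps}$ on $\Js$. Under one linear constraint on $u$, the term $\alpha\omega_{\mathrm n}^2$, respectively a further $\lambda\omega_{\mathrm s}^2$, may then be added in Eq.~\eqref{eq:ims}.

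Up to $C\eta$, the quotient $\mathfrak q_W(u)/\|u\|^2$ is therefore at least the leading rate for all $u$, and at least $\bar e_W$ on a hyperplane. Conversely, $e_W$ is the minimum of this quotient for $\kappa\equiv1/2$, which is the self-adjoint case. The test functions $\omega_{\mathrm n}e^{-U/2\eps}$ and $\omega_{\mathrm s}e^{U/2\eps}$ show that $e_W$ equals the leading rate up to $O(\eta)$.

\emph{Eigenfunctions.} Both $u=\phi_W/w$ and $u=w\pi_W$ satisfy $\mathfrak q_W(u)=e_W\|u\|^2$. Outside $J_W$, the coefficient in Eq.~\eqref{eq:ims} exceeds $e_W$ by at least $\lambda/2-C\eta$. So $\|u\|\le C\|u\|_{L^2(J_W)}$. By Harnack's inequality, each eigenfunction is constant on $J_W$ in the sense of $\approx$. With $w=w_0$, the two normalisations force both constants to be $\approx1$. The bounds on $\|w\pi_W\|$ and $\|\phi_W/w\|$ follow.

\emph{Decay.} Consider the area spanned by two solutions $u$, as in the volume estimates of Ref.~\cite{temam}. Its logarithmic derivative is minus the trace of $\mathfrak q_W$ on their span. Every plane meets the hyperplane above, so this trace is at least $e_W+\bar e_W-C\eta$. Take $e^{-e_Wt}\phi_W/w$ as one of the two solutions. The distance of the other from the line through $\phi_W/w$ then decays at rate at least $\bar e_W-C\eta$. The spectral projection onto this line has norm $\|w\pi_W\|\|\phi_W/w\|\lesssim1$. This proves the estimate for $i=0$.

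The bilinear form of the conjugated generator is bounded on $H^1$ by $C/\eps$, and $\mathfrak q_W(u)\ge\eps\|u'\|^2-C\|u\|^2$. The smoothing estimate for the associated analytic semigroup reads
\[
\|w^{-1}\partial_vP^W_tg\|\le\eps^{-C}t^{-1/2}\|g/w\|,\qquad0<t\le1.
\]
It yields the statements for $i=1$.

\section{Decay of the gate-weighted density}
\label{app:rho}

This appendix proves Lemma~\ref{lem:rho}. By It\^o's formula, $\rho_1$ solves
\begin{equation}
\tfrac d{ds}\langle\rho,g\rangle=\langle\rho,(\LL-k)g\rangle-\langle\rho_2,Gg'\rangle .
\label{eq:rho}
\end{equation}
For any solution $\rho$ and $w\in\{w_0,h\}$, the energy identity and Young's inequality give
\begin{equation}
\tfrac12\tfrac d{ds}\|w\rho\|^2\le-(1-\eta)\,\mathfrak q_k(w\rho)+C\eta\|w\rho\|^2+\eps^{-3}\|w\rho_2\|^2 .
\label{eq:energy}
\end{equation}
Start at $s_0=\eta L$, where $\|w\rho_1\|\lesssim1$. For $\rho=\rho_1$ and $s\ge s_0$, the last term is absorbed by the preceding one, because $\rho_2\le e^{-k_0s}\rho_1$. By Eq.~\eqref{eq:ims},
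\[
\mathfrak q_k(u)\ge(\nu-C\eta)\|u\|^2,\qquad
\mathfrak q_k(u)\ge(\lambda+k_0-C\eta)\|u\|^2-\lambda\|u\|^2_{L^2(\Jn)} .
\]
The first inequality, with $w=w_0$, gives $\|\rho_1\|\lesssim e^{-\nu s}$. The second, with $w=h$ and $\|h\rho\|_{L^2(\Jn)}\lesssim r\|\rho\|$, gives the bound on $\|h\rho_1\|$ by Gronwall's lemma.

In case (ii), write Eq.~\eqref{eq:rho} as
\[
\langle\rho_1(s),g\rangle=\langle\rho_1(s_0),P^k_{s-s_0}g\rangle-\int_{s_0}^s\langle\rho_2(s'),G\,\partial_vP^k_{s-s'}g\rangle\,ds' .
\]
Insert Lemma~\ref{lem:spec} and use $\|\rho_2(s')\|\lesssim e^{-(\mu+k_0)s'}$. This gives the stated decomposition with
\[
B_N=e^{e_ks_0}\langle\rho_1(s_0),\phi_k\rangle-\int_{s_0}^\infty e^{e_ks'}\langle\rho_2(s'),G\phi_k'\rangle\,ds'\lesssim1
\]
and $\|\rho^\perp(s)\|\lesssim e^{-\min(\nu_0,\mu+k_0)s}$. The coefficient $B_N$ is nonnegative, being the limit of $e^{e_ks}\langle\rho_1(s),\phi_k\rangle$.

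Finally, $\rho^\perp$ also solves Eq.~\eqref{eq:rho}. Apply Eq.~\eqref{eq:energy} to it with $w=h$, using $\|h\rho_2\|\le e^{-k_0s}\|h\rho_1\|$ and $\|h\rho^\perp\|_{L^2(\Jn)}\lesssim re^{-(\mu+\gamma)s}$. Gronwall's lemma gives the bound on $\|h\rho^\perp\|$.

\end{document}
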